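\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=4pt,itemsep=3pt,parsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\title{\bfseries Convex Equilibrium Potentials Have Small Explicit Networks:\\
Removing the Contraction Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
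\begin{document}
\maketitle

\begin{abstract}
A convex equilibrium network defines a potential through a fixed-point equation whose recurrent matrix is nonnegative and has norm $q<1$. Unrolling the equation gives an explicit input convex neural network (ICNN), but can take $(1-q)^{-1}$ layers. This leaves room for a very large advantage of the implicit model as $q\to1$. We prove that the advantage in size is at most polynomial. Every softplus equilibrium potential with $m$ units is within $\eps$, in $C^2$ on a ball, of an explicit softplus ICNN whose size is polynomial in $m$ and in the \emph{logarithms} of $1/\eps$, $(1-q)^{-1}$, the radius and the parameter norms. Monge--Amp\`ere residual certificates therefore pass to the explicit network. For ReLU the gap disappears entirely: a feedforward block of size polynomial in $m$, with nonnegative weights, has exactly the same equilibrium and contracts by one half. For an arbitrary convex, nondecreasing, $1$-Lipschitz activation we obtain a gap-free bound that is polynomial in $1/\eps$. The main tool is a theorem on Markov chains. For every killed chain on $M$ sites, an automaton with $O(\log M)$ bits of memory flags all first visits while raising only polynomially many flags in expectation, however long the chain lives.
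\end{abstract}

\section{Introduction}\label{sec:intro}

The Dirichlet problem
\begin{equation}\label{eq:pde}
\det D^2u^*=f\quad\text{in }\Omega\subset\R^n,\qquad u^*=g\quad\text{on }\partial\Omega
\end{equation}
is posed among convex functions, so it is natural to approximate its solution by networks that are convex for all parameter values. \citet{nystrom2023} use the input convex neural networks (ICNNs) of \citet{amos2017}. \citet{vazquez2026} use the equilibrium potentials
\begin{equation}\label{eq:model}
z^*=\phi(Wz^*+Ax+b),\qquad u_\theta(x)=w^\top z^*+a^\top x+c,
\end{equation}
with $m$ hidden units, softplus activation $\phi(t)=\log(1+e^t)$, nonnegative $W$ and $w$, and $\norm W_\infty\le q<1$. They bound the curvature of these potentials in terms of the gap $\delta=1-q$ and certify their residuals in \eqref{eq:pde}. They leave open whether the equilibrium model is superior to explicit ICNNs.

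We address that question for approximation power. The obvious comparison is by unrolling, which costs about $m\delta^{-1}$ units per digit of accuracy. The factor $\delta^{-1}$ is real: for $z=\phi(qz+1)$ the equilibrium is at least $\delta^{-1}$, while the $\ell$th iterate from zero is at most $2\ell$. Weights with $m$ binary digits already allow $\delta=2^{-m}$. Unrolling is thus compatible with an exponential advantage for \eqref{eq:model}.

Standard fast solvers do not settle the matter. Newton's method, pivoting and momentum all subtract hidden quantities, which an ICNN cannot do. Nor does an ICNN have a unit that selects the larger of two hidden quantities. Repeated squaring respects signs, but applies to linear systems, and here the set of units in their linear regime changes with the input. One network has to serve all of these exponentially many sets.

We show that such a network exists. On any ball, $u_\theta$ and its first two derivatives are approximated within $\eps$ by an explicit softplus ICNN with at most
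\begin{equation}\label{eq:introbound}
\Bigl(m\log\frac{\Theta}{\delta\eps}\Bigr)^{C}
\end{equation}
units (Theorem~\ref{thm:main}). Here $C$ is an absolute constant and $\Theta$ bounds the radius and the parameter norms. No symmetry or sparsity of $W$ is needed. For ReLU we construct a positive feedforward block of size $(2m)^C$ with the same equilibrium and contraction factor $1/2$, whatever the gap (Theorem~\ref{thm:relu}). A gap-free approximation theorem for general convex activations follows (Theorem~\ref{thm:general}).

The argument reads $W$ as the transition matrix of a killed Markov chain. A ReLU equilibrium is the value of a stopping problem for this chain, and an optimal rule stops at a site either on the first visit or never. Later visits are therefore linear operations, and can be absorbed into the weights. Only first visits need a neuron. Recognizing them by storing the visited set would take $2^m$ states. We prove that polynomially many states suffice if polynomially many false alarms are tolerated (Theorem~\ref{thm:monitor}). Softplus is nowhere linear, so it needs a further step: we split each unit into a ladder of sharper units, in which passing one rung certifies that a lower rung is linear.

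\subsection{Related work}

\paragraph{Implicit and explicit models.}
Equilibrium models can simulate feedforward networks \citep{bai2019}. In the other direction, \citet{wu2024} and \citet{liu2025} exhibit expressive advantages of implicit models without sign constraints, while \citet{ling2024} match the kernels of random equilibrium models by shallow networks. Our results hold for each individual network in the convex class and keep the explicit network in that class. The best previous general bound known to us is the one from unrolling.

\paragraph{The cost of convexity constraints.}
An efficient algorithm for a convex function need not give a small ICNN. \citet{hertrichloho} derive exponential lower bounds from extension complexity. \citet{hertrich2026} show that exact representation can need exponential size even when a small linear program and a small unconstrained network exist. \citet{bakaev2025} show that ReLU networks with nonnegative weights cannot approximate the maximum of two numbers. The block of Theorem~\ref{thm:relu} belongs to this last, most restricted class.

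\paragraph{Optimal stopping.}
\citet{gaubert2025} interpret feedforward ReLU and softplus networks as stopping games, with a single player when the weights are positive. We use the same correspondence. The ReLU equilibrium is a linear complementarity problem that can be solved in at most $m$ rounds of pivoting or state elimination \citep{chandrasekaran1970,sonin1999}. Those algorithms branch on the input. Our block depends on $W$ alone.

\paragraph{Shortcutting random walks.}
Skipping the parts of a walk that discover no new vertex is the idea behind the spanning-tree samplers of \citet{kelner2009} and \citet{schild2018}. These treat undirected graphs and keep the visited set in memory. Our difficulty is to do so for nonreversible chains with logarithmic memory. We also borrow the commute-time metric \citep{aldous2002} and the selection of a weakly coupled set of vertices from sparse elimination \citep{kyng2016}.

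\subsection{Organization and scope}
Section~\ref{sec:prelim} fixes the network classes and Section~\ref{sec:monitor} states the Markov chain theorem. Section~\ref{sec:block} converts it into a network and treats ReLU and general activations. Sections~\ref{sec:softplus} and~\ref{sec:ma} treat softplus potentials and the Monge--Amp\`ere residual. Appendices~\ref{app:levels} and~\ref{app:monitor} prove the Markov chain theorem, and Appendix~\ref{app:softplus} contains the analytic estimates. All results are about the existence of approximating networks. The exponents are large, and we make no claim about training.

\section{Assumptions, notation and positive blocks}\label{sec:prelim}

An activation $\sigma:\R\to\R$ is always convex, nondecreasing and $1$-Lipschitz, and acts componentwise. ReLU is $t_+=\max\{t,0\}$. Matrix inequalities are entrywise and $\norm{\cdot}_\infty$ is the maximum norm or its induced norm. The letter $C$ denotes absolute constants that may change from line to line. We assume
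\begin{equation}\tag{H}\label{eq:H}
W\in\R^{m\times m},\qquad W\ge0,\qquad w\ge0,\qquad \norm W_\infty\le q<1,
\end{equation}
and put $\delta=1-q$ and $K_A=\max_r\norm{A_{r,:}}_2$. For $h\in\R^m$, let $z^*(h)$ be the unique solution of $z=\sigma(Wz+h)$. The potential is $u_\theta(x)=w^\top z^*(Ax+b)+a^\top x+c$. For softplus it is smooth, and \citet[Section~4]{vazquez2026} prove that at every input
\begin{equation}\label{eq:curv}
\norm{D^2u_\theta}_2\le\norm w_1K_A^2\delta^{-2},\qquad
\norm{D^3u_\theta}\le4\norm w_1K_A^3\delta^{-3}.
\end{equation}

An \emph{ICNN} has layers $v_d=\sigma(Q_dv_{d-1}+A_dx+b_d)$, $1\le d\le D$, with $v_0$ constant and $Q_d\ge0$. Its output is a nonnegative combination of the entries of $v_D$ plus an affine function of $x$. A \emph{positive block} is a map
\begin{equation}\label{eq:block}
v_0=z,\qquad v_d=\sigma(Q_dv_{d-1}+E_dh+c_d),\qquad \cB(z,h)=Q_{D+1}v_D,
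\end{equation}
with all $Q_d,E_d\ge0$. In both cases \emph{size} means the total number of hidden units. Iterating a positive block $k$ times from a constant state, with $h=Ax+b$, and applying the readout gives an ICNN of $k$ times its size.

We call the block \emph{normalized} if
\[
\norm{Q_d}_\infty\le1,\qquad \norm{E_d}_\infty\le\delta^{-1},\qquad
\norm{Q_{D+1}\cdots Q_1}_\infty\le\tfrac12 .
\]
Since $|\cB(z,h)-\cB(z',h)|\le Q_{D+1}\cdots Q_1|z-z'|$, a normalized block satisfies
\begin{equation}\label{eq:half}
\norm{\cB(z,h)-\cB(z',h)}_\infty\le\tfrac12\norm{z-z'}_\infty
\end{equation}
for every choice of activation.

\section{First visits with logarithmic memory}\label{sec:monitor}

Let $U$ be a set of $M$ \emph{sites}, and let $P\ge0$ be a matrix on $U$ with $\norm P_\infty\le q<1$. The associated chain $X_0,X_1,\dots$ moves according to $P$ and is killed with the remaining probability.

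A \emph{monitor} is a deterministic finite automaton that reads words over $U$. Its state records the last letter read, and some states are \emph{flagged}. A position in a word is flagged if the state after reading it is flagged. The monitor is \emph{sound} if, in every word, the first occurrence of each letter is flagged. This includes words of probability zero. Its \emph{cost} is the expected number of flagged positions in the trajectory of the chain, maximized over the starting site.

\begin{theorem}[First-visit monitor]\label{thm:monitor}
Every such chain has a sound monitor whose number of states and cost are both at most $(2M)^{622}$.
\end{theorem}
\noindent Appendices~\ref{app:levels} and~\ref{app:monitor} contain the proof.

\begin{remark}[Outline]
Flagging everything can cost $\delta^{-1}$, and storing the visited set takes $2^M$ states. Our monitor instead arranges the sites in $O(\log M)$ levels. Each site has a procedure that checks off a fixed list of nearby sites and ignores them afterwards, until the chain leaves its neighborhood. It calls procedures of lower level for everything else. Storing one list position per level could give $M^{\Theta(\log M)}$ states. We order the lists so that a call going down $n$ levels is likely at only $2^{O(n)}$ positions, and let the procedure give up if the need arises elsewhere. The number of possible stacks is then $2^{O(\log M)}$.
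\end{remark}

\section{A positive block with contraction factor one half}\label{sec:block}

For $\kappa\ge0$ and $s\in\R^U$, call a monitor \emph{$\kappa$-guarded for $s$} if, in every word $i_0i_1\cdots$, each unflagged position $t$ has an earlier position $t'$ with $s_{i_t}\ge s_{i_{t'}}+2\kappa$. A sound monitor is $0$-guarded for every $s$.

\begin{proposition}[From monitors to blocks]\label{prop:compile}
Let $\psi$ be an activation with $\psi(t)\ge t_+$ for all $t$, with equality when $|t|\ge\kappa$. Suppose that a monitor for $P$ has $S$ states and cost at most $T$, and always flags the first position. Then there is a normalized $\psi$-block $\mathcal T$ of size at most $\lceil2T\rceil S$, with weights depending only on $P$ and the monitor, with the following property. If
\[
y^*=\psi(s),\qquad s=Py^*+h,
\]
and the monitor is $\kappa$-guarded for $s$, then $\mathcal T(y^*,h)=y^*$.
\end{proposition}
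\begin{proof}
Consider the states $\xi$ reached by nonempty words. Write $i=i(\xi)$ for the last letter and $\xi j$ for the successor on reading $j$. Put $L=\lceil2T\rceil$ and $v_0(\xi)=y_i$. For $1\le l\le L$ define
\begin{equation}\label{eq:lift}
v_l(\xi)=
\begin{cases}
\psi\bigl(h_i+\sum_jP_{ij}v_{l-1}(\xi j)\bigr),&\xi\text{ flagged},\\[2pt]
h_i+\sum_jP_{ij}v_l(\xi j),&\xi\text{ unflagged}.
\end{cases}
\end{equation}
Let $\mathcal T(y,h)_i$ be $v_L$ at the state reached by the one-letter word $i$.

The second line of \eqref{eq:lift} is a linear system with a nonnegative matrix of norm at most $q$. Solve it by the Neumann series and substitute into the first line. This gives a positive block with $L$ layers, each indexed by the flagged states. The rows of $Q_1$ are rows of $P$. For $2\le l\le L$, the matrix $Q_l$ holds the transition probabilities between consecutive flagged states, and $Q_{L+1}$ selects coordinates. The entries of $E_l$ are expected numbers of visits, so its row sums are at most $\sum_tq^t=\delta^{-1}$. Each row sum of $Q_{L+1}\cdots Q_1$ is at most the probability of seeing $L$ flags, which is at most $T/L\le1/2$. The block is therefore normalized.

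Now take $y=y^*$. Since $y^*\ge s$, the vector $(y^*_{i(\xi)})_\xi$ is a supersolution of both lines of \eqref{eq:lift}. Induction on $l$ gives $v_l(\xi)\le y^*_{i(\xi)}$ for every $\xi$.

Call $\xi$ \emph{live} if it is reached by a word $i_0\cdots i_t$ with $s_{i_{t'}}>-\kappa$ for all $t'<t$. We show by induction on $l$ that $v_l(\xi)=y^*_i$ at live states. Let $\xi$ be live and flagged. If $s_i>-\kappa$, all its successors are live, and $v_l(\xi)=\psi(s_i)=y_i^*$. If $s_i\le-\kappa$, then $0\le v_l(\xi)\le y_i^*=0$. Let $\xi$ be live and unflagged. Guardedness gives $s_i>\kappa$, so $y_i^*=s_i$ and all successors are live. The equations at live unflagged states thus involve only live states and are solved by $y^*$. Their solution is unique, which completes the induction. States reached by one-letter words are live, so $\mathcal T(y^*,h)=y^*$.
\end{proof}

\begin{theorem}[Gap removal for ReLU]\label{thm:relu}
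Assume \eqref{eq:H} and $\sigma(t)=t_+$. There is a positive ReLU block $\cB$ of size at most $(2m)^C$, depending only on $W$, such that for all $z,z',h\in\R^m$
\[
\cB(z^*(h),h)=z^*(h),\qquad
\norm{\cB(z,h)-\cB(z',h)}_\infty\le\tfrac12\norm{z-z'}_\infty .
\]
In particular, for every $k\ge1$ some ReLU ICNN $\tilde u$ of size at most $k(2m)^C$ satisfies
\[
|\tilde u(x)-u_\theta(x)|\le2^{-k}\norm w_1\norm{z^*(Ax+b)}_\infty\qquad\text{for all }x\in\R^n .
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:monitor} to $P=W$ and Proposition~\ref{prop:compile} with $\kappa=0$. Then iterate from zero and use \eqref{eq:half}.
\end{proof}

\begin{remark}[Spectral radius and the converse]
If $W\ge0$ only has spectral radius below one, then $\eta=(I-W)^{-1}\one$ satisfies $W\eta<\eta$. Dividing unit $r$ by $\eta_r$ restores \eqref{eq:H}, because ReLU is homogeneous. Theorem~\ref{thm:relu} then holds in the $\eta$-weighted norm. The same rescaling shows that each ReLU ICNN is an equilibrium potential of the same size, since its hidden weights form a nilpotent matrix.
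\end{remark}

\subsection{General activations}
The next statement uses the resolvent cancellation of \citet[Lemma~4.1]{vazquez2026}, applied to an approximation error in place of curvature.

\begin{theorem}[Gap-free approximation]\label{thm:general}
Assume \eqref{eq:H} and let $\sigma$ be any activation. Suppose that each preactivation $s_r=(Wz^*+Ax+b)_r$ has oscillation at most $\Delta$ on a set $\Omega\subset\R^n$. For every $\eps>0$ there is a ReLU ICNN $\tilde u$ of size at most $\bigl(m(2+\Delta/\eps)\bigr)^C$ with $|\tilde u-u_\theta|\le2\eps\norm w_1$ on $\Omega$.
\end{theorem}
\begin{proof}
Let $s_r(\Omega)\subset[\alpha_r,\alpha_r+\Delta]$. Let $\sigma_r$ be the maximum of the constant $\sigma(\alpha_r)$ and of one supporting line of $\sigma$ at each point $\alpha_r+k\eps$, $0\le k\le\Delta/\eps$. Then
\[
\sigma_r(t)=c_r+\sum_lp_{rl}(t-t_{rl})_+,\qquad p_{rl}\ge0,\qquad\sum_lp_{rl}\le1,
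\]
with at most $1+\Delta/\eps$ terms. Let $\tilde z$ and $\tilde s$ be the equilibrium and preactivation when unit $r$ uses $\sigma_r$.

Fix $x\in\Omega$. Since $\sigma_r(s_r)\le\sigma(s_r)$, the new iteration decreases from $z^*$, so $e=z^*-\tilde z\ge0$. Take the grid point $t$ with $t\le s_r<t+\eps$ and let $\Psi_{rr}\in[0,1]$ be the slope chosen there. Subtracting $\tilde z_r\ge\sigma(t)+\Psi_{rr}(\tilde s_r-t)$ from $z_r^*\le\sigma(t)+s_r-t$ gives, with $\Psi$ diagonal,
\[
(I-\Psi W)e\le\eps(I-\Psi)\one\le\eps(I-\Psi W)\one .
\]
The inverse of $I-\Psi W$ is nonnegative, so $e\le\eps\one$.

The variables $y_{rl}=(\tilde s_r-t_{rl})_+$ form a ReLU equilibrium with recurrent matrix $(W_{rr'}p_{r'l'})$, of norm at most $q$. They oscillate by at most $\Delta+\eps$ on $\Omega$. Start the block of Theorem~\ref{thm:relu} at their value at one point of $\Omega$ and iterate $\lceil\log_2(2+\Delta/\eps)\rceil$ times. This gives $y$, and hence $\tilde z$, within $\eps$.
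\end{proof}

\section{Softplus potentials and their second derivatives}\label{sec:softplus}

Piecewise linear interpolation costs a power of $1/\eps$ and loses the Hessian. We replace it by a mixture of the sharpened activations $\phi_\lambda(t)=\phi(\lambda t)/\lambda$. Multiplying all hidden states by $\lambda$ turns a $\phi_\lambda$-network into a softplus network of the same size and with the same signs.

\begin{lemma}[Softplus ladder]\label{lem:ladder}
Let $\lambda\ge2$ be an integer and put $t_l=l/\lambda^2$ for integers $|l|\le\lambda^3$. There are weights $p_l>0$ with sum one such that
\[
\sup_{s\in\R}\Bigl|\phi(s)-\sum_lp_l\phi_\lambda(s-t_l)\Bigr|\le Ce^{-\lambda/2},
\qquad \sum_{t_l>\lambda-1}p_l\le Ce^{-\lambda},
\]
and $p_l\le e\,p_{l+\lambda^2}$ whenever $t_l\le\lambda-1$.
\end{lemma}
\noindent See Appendix~\ref{app:softplus} for the proof.

\begin{proposition}[Gap removal for softplus]\label{prop:soft}
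Assume \eqref{eq:H} and $\sigma=\phi$. For every integer $\lambda\ge\max\{2,\log(1/\delta)\}$ there is a normalized $\phi_\lambda$-block $\cB$ of size $N\le(m\lambda)^C$, depending only on $W$ and $\lambda$, with
\[
\sup_{h\in\R^m}\norm{\cB(z^*(h),h)-z^*(h)}_\infty\le C(N+\delta^{-1})e^{-\lambda/2}.
\]
\end{proposition}
\begin{proof}
We have $\phi_\lambda(t)=\EE(t-Y)_+$, where $Y$ has the symmetric density $\phi_\lambda''$. Clip $Y$ to $[-1/2,1/2]$ to obtain $\bar Y$, and put $\psi(t)=\EE(t-\bar Y)_+$. This activation satisfies the hypothesis of Proposition~\ref{prop:compile} with $\kappa=1/2$, and
\[
|\psi-\phi_\lambda|\le\EE|Y-\bar Y|=2\phi_\lambda(-1/2)\le e^{-\lambda/2}.
\]
Let $\tilde z$ be the equilibrium for the activation $\sum_lp_l\psi(\cdot-t_l)$. By Lemma~\ref{lem:ladder} and contraction, $\norm{\tilde z-z^*}_\infty\le C\delta^{-1}e^{-\lambda/2}$.

Take the pairs $(r,l)$ as sites and set
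\[
P_{(r,l),(r',l')}=W_{rr'}p_{l'},\qquad \hat h_{r,l}=h_r-t_l,\qquad
s_{r,l}=(W\tilde z+h)_r-t_l,\qquad y^*=\psi(s).
\]
Then $\norm P_\infty\le q$, $\tilde z_r=\sum_lp_ly^*_{r,l}$ and $s=Py^*+\hat h$. For $t_l\le\lambda-1$, call $(r,l+\lambda^2)$ the \emph{guard} of $(r,l)$. Whatever $h$ is, $s_{r,l}=s_{r,l+\lambda^2}+1$.

Theorem~\ref{thm:monitor} gives a sound monitor for $P$, of cost $T\le(m\lambda)^C$. Add one bit to it to carry a new flag. A letter is left unflagged exactly when it has a guard and the old monitor, from its current state, would have left that guard unflagged. By soundness, the guard has then occurred earlier in the word. The new monitor therefore flags the first position and is $1/2$-guarded for $s$, for every $h$.

After the first position, and given the past, a letter is at most $e$ times as likely as its guard. Distinct letters have distinct guards. The expected number of letters without a guard after the first position is at most $Ce^{-\lambda}/\delta\le C$. The new cost is thus at most $eT+C$.

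Let $\mathcal T$ be the block of Proposition~\ref{prop:compile}. Precede it by the layer $y_{r,l}=\psi((Wz+h)_r-t_l)$ and follow it by averaging over $l$ with weights $p_l$. The result is a normalized $\psi$-block of size $N\le(m\lambda)^C$ that fixes $\tilde z$. Replacing $\psi$ by $\phi_\lambda$ changes its output by at most $Ne^{-\lambda/2}$, since every $\norm{Q_d}_\infty\le1$. The claim follows from \eqref{eq:half} and the bound on $\tilde z-z^*$.
\end{proof}

\begin{theorem}[Explicit approximation in $C^2$]\label{thm:main}
Assume \eqref{eq:H} and $\sigma=\phi$. Let $\rho>0$, $0<\eps<1$ and $\Theta=8+\rho+\norm w_1+K_A+\norm b_\infty$. There is a softplus ICNN $\tilde u$ of size at most
\[
\Bigl(m\log\frac{\Theta}{\delta\eps}\Bigr)^{C}
\]
such that, for all $\norm x_2\le\rho$,
\[
|\tilde u(x)-u_\theta(x)|\le\eps,\qquad
\norm{\nabla\tilde u(x)-\nabla u_\theta(x)}_2\le\eps,\qquad
\norm{D^2\tilde u(x)-D^2u_\theta(x)}_2\le\eps .
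\]
\end{theorem}
\noindent The network iterates the block of Proposition~\ref{prop:soft}. Appendix~\ref{app:softplus} supplies the derivative estimates.

\section{Residual certificates and solution error}\label{sec:ma}

\begin{corollary}[Transfer of certificates]\label{cor:ma}
In the setting of Theorem~\ref{thm:main}, let $\Omega$ lie in the ball of radius $\rho$. Suppose that $|\det D^2u_\theta-f|\le R$ in $\Omega$ and $|u_\theta-g|\le B_\partial$ on $\partial\Omega$. Then some softplus ICNN $\tilde u$ of size at most $\bigl(mn\log\frac{\Theta}{\delta\eps}\bigr)^C$ satisfies
\[
|\det D^2\tilde u-f|\le R+\eps\ \text{ in }\Omega,\qquad
|\tilde u-g|\le B_\partial+\eps\ \text{ on }\partial\Omega .
\]
Its uniform distance from a solution of \eqref{eq:pde} exceeds that of $u_\theta$ by at most $\eps$.
\end{corollary}
\begin{proof}
Exchanging one column at a time and using Hadamard's inequality gives
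\[
|\det H-\det H'|\le n\norm{H-H'}_2\max\{\norm H_2,\norm{H'}_2\}^{n-1}.
\]
By \eqref{eq:curv}, it suffices to apply Theorem~\ref{thm:main} with accuracy $\eps\,n^{-1}(1+\Theta^3\delta^{-2})^{1-n}$.
\end{proof}

For example, suppose that equilibrium potentials solve a family of problems to residual $\eps$ with width polynomial in $n$ and $\log(1/\eps)$. Explicit ICNNs then do the same, even if $\delta^{-1}$ and $\Theta$ are exponential in such a polynomial. Conversely, a superpolynomial lower bound for ICNNs is also one for these equilibrium potentials.

\section{Discussion and limitations}\label{sec:limits}

\paragraph{Size of the exponent.}
We chose constants to shorten the proofs, and the resulting networks are far too large to build. The smallest possible exponent is open. A polynomial saving can matter in practice, and the theorems do not exclude one.

\paragraph{Dependence on the gap.}
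The size bounds of Theorems~\ref{thm:relu} and~\ref{thm:general} do not involve $\delta$. Theorem~\ref{thm:main} keeps a power of $\log(1/\delta)$. In all three cases the weights from the input may be larger than those of $A$ by a factor of order $\delta^{-1}$. This agrees with the sharp curvature growth found by \citet{vazquez2026}: the explicit network reproduces that curvature through the size of its weights.

\paragraph{Scope.}
The block in Theorem~\ref{thm:relu} preserves the equilibrium exactly, but finitely many iterations only approximate it. The proof also depends on scalar activations, for which the only decision at a site is whether to stop. It does not cover units that take a maximum over several hidden quantities.

\section{Conclusion}
The inverse contraction gap measures the depth of one particular unrolling of a convex equilibrium network. A different positive network, built from the recurrent matrix alone, converges at rate one half with polynomial overhead. For softplus, the approximation includes the Hessian and hence the Monge--Amp\`ere residual, at a cost polylogarithmic in the gap and the accuracy. Up to these factors, explicit ICNNs approximate everything that convex equilibrium potentials do.

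\appendix
\numberwithin{equation}{section}

\section{Round trips, levels and parents}\label{app:levels}

No network occurs in Appendices~\ref{app:levels} and~\ref{app:monitor}. There the letters $b,c,o,p,x,y$ denote sites and $n$ is an integer. Add a site $\dagger$, to which the chain moves when killed and from which it jumps to a uniform site of $U$. The chain on $\bar U=U\cup\{\dagger\}$ is irreducible. Let $\pi$ be its stationary law. Complements are taken in $\bar U$.

\subsection{Round trips}
For nonempty $Z\subset\bar U$, put $\tau_Z=\min\{t\ge0:X_t\in Z\}$ and
\[
r(x,Z)=\EE_x\min\{t\ge\tau_Z:X_t=x\},\qquad d(x,y)=r(x,\{y\}).
\]
A visit to $x\notin Z$ is a \emph{departure to $Z$} if the chain then meets $Z$ before returning to $x$. A \emph{loop based at $y$} is the path from $X_0=y$ to an integrable stopping time $T$ with $X_T=y$. Its \emph{length} is $\EE T$. We use the occupation identity: the expected number of visits to any site $x$ before the end of a loop is $\pi_x\EE T$ \citep[Proposition~2.3]{aldous2002}. It does not require reversibility.

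\begin{lemma}[Round-trip identities]\label{lem:trip}
Let $x\notin Z$ and $y\ne x$.
\begin{enumerate}[label=(\alph*)]
\item Starting at $x$, the expected number of visits to $x$ before $\tau_Z$ is $\pi_xr(x,Z)$. Given the past, a visit to $x$ is a departure to $Z$ with probability $1/(\pi_xr(x,Z))$. Hence $1/r(x,Z)$ is nondecreasing and subadditive in $Z$.
\item The function $d$ is a metric, and $r(x,Z)\le d(x,y)+r(y,Z)$.
\item A loop of length $\ell$ contains on average $\ell/r(x,Z)$ departures from $x$ to $Z$. If it is based at $x$, it meets $Z$ with probability at most $\ell/r(x,Z)$.
\item Starting at $x$, the expected number of departures from $x$ to $Z$ before $\tau_y$ is $d(x,y)/r(x,Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply the occupation identity to the round trip from $x$ to $Z$, and note that the number of visits is geometric. For (b), $d(x,y)=\EE_x\tau_y+\EE_y\tau_x$ is symmetric, and a path that goes successively from $x$ to $y$, $Z$, $y$ and $x$ contains a round trip from $x$ to $Z$. For (c) and (d), multiply the expected number of visits to $x$ by the departure probability. A loop based at $x$ that meets $Z$ contains a departure.
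\end{proof}

\subsection{Levels and territories}
Given sets $\bar U=L_0\supsetneq L_1\supsetneq\dots\supsetneq L_J=\{\dagger\}$, the \emph{level} of a site is the largest $j$ for which it lies in $L_j$. For $b\in U$ of level $j$, define its \emph{territory} and time scale by
\begin{equation}\label{eq:territory}
H(b)=\{x:\PP_x(X_{\tau_{L_j}}=b)>1/2\},\qquad r_b=r(b,H(b)^c).
\end{equation}

\begin{lemma}[Choice of levels]\label{lem:levels}
The sets can be chosen with $J\le1+16\log M$ and $|U\cap L_{J-n}|\le2^n$, so that every $b\in U$ of level $j$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $H(b)\cap L_j=\{b\}$, and $|H(b)\cap L_{j-n}|\le4^{n+1}$ for $0\le n\le j$;
\item starting at $b$, the first site of $L_j\setminus\{b\}$ visited is in $L_{j+1}$ with probability at least $1/2$;
\item $r(b,L_{j+1})\le4r_b$;
\item $d(y,b)\le2r(y,L_j)$ for $y\in H(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
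Write $m_j=|L_j|-1$. We remove $\lceil m_j/16\rceil$ sites of $U$ from $L_j$ at each stage. Then $m_{j+1}\ge m_j/2$ unless $m_j=1$, and the two global bounds follow.

To choose the sites, define $H(b)$ provisionally by \eqref{eq:territory} for all $b\in L_j\setminus\{\dagger\}$. These sets are disjoint and omit $\dagger$. Hence the numbers
\[
\mu(b)=\sum_{i\le j}4^{i-j}|H(b)\cap L_i|
\]
have sum at most $\sum_{i\le j}4^{i-j}2^{j-i}m_j\le2m_j$. At least $m_j/2$ sites therefore have $\mu(b)\le4$, and these satisfy (a). Select each of them independently with probability $1/4$. For a selected $b$, consider the probability that the first site of $L_j\setminus\{b\}$ visited from $b$ is selected. Its conditional mean is at most $1/4$. Discard $b$ if it exceeds $1/2$, which by Markov's inequality happens with probability at most $1/2$. On average at least $m_j/16$ sites remain. For some outcome we can thus remove $\lceil m_j/16\rceil$ remaining sites, and they satisfy (b).

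From outside $H(b)$, the chain reaches $b$ before $L_j\setminus\{b\}$ with probability at most $1/2$. Counting visits to $b$ by Lemma~\ref{lem:trip}(a) gives $r(b,L_j\setminus\{b\})\le r_b+\frac12r(b,L_j\setminus\{b\})$. In the same way, (b) gives $r(b,L_{j+1})\le r(b,L_j\setminus\{b\})+\frac12r(b,L_{j+1})$. Together these prove (c). Counting visits to $y\in H(b)\setminus\{b\}$ gives $d(y,b)\le r(y,L_j)+\frac12d(y,b)$, which is (d).
\end{proof}

\subsection{Parents}
Fix
\[
\Gamma=2^{20},\qquad\Lambda=2^{27}.
\]
Relative to $b\in U$, the \emph{rank} $\nu(c)$ of $c\in H(b)$ is the level of $b$ minus that of $c$. Only $b$ has rank zero, and at most $4^{n+1}$ sites have rank at most $n$. For $D>0$, let $G_b(D)$ be the smallest subset of $H(b)$ that contains $b$ and satisfies
\begin{equation}\label{eq:reach}
x\in G_b(D),\quad c\in H(b),\quad d(x,c)\le D\Gamma^{-\nu(c)}
\quad\Longrightarrow\quad c\in G_b(D).
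\end{equation}
These sets increase with $D$ and equal $\{b\}$ for small $D$. By induction on the level, define
\[
C_b=\{b\}\cup\bigcup_{c\in G_b(r_b)\setminus\{b\}}C_c .
\]
This is the set that the procedure of $b$ will check off. The same induction shows that $c\in C_b$ implies $C_c\subset C_b$.

The next lemma says that a site which is revisited too often belongs to the list of a nearby site of higher level.

\begin{lemma}[Parents]\label{lem:parent}
Every $y\in U$, of level $i$, has a parent $p=p(y)\in\bar U$, of some level $k>i$, such that
\[
d(y,p)\le2\Lambda^{k-i}r_y,\qquad r(y,L_l)\le\Lambda^{l-i}r_y\quad(i<l\le k),
\]
and $y\in G_p(r_p)\subset H(p)\cap C_p$ unless $p=\dagger$.
\end{lemma}
\begin{proof}
Take the largest $k\le J$ for which the second family of inequalities holds. Lemma~\ref{lem:levels}(c) gives $k>i$. If $k=J$, take $p=\dagger$. Otherwise put $u=\Lambda^{k-i}r_y$, so that
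\[
r(y,L_k)\le u,\qquad r(y,L_{k+1})>\Lambda u .
\]
Let $\gamma$ be the law of the first site of $L_k$ visited from $y$, and put $\beta(c)=\PP_c(\tau_{L_{k+1}}<\tau_y)$. The law $\gamma$ is also the entrance law of an excursion from $y$ conditioned to meet $L_k$. So Lemma~\ref{lem:trip}(a) gives
\[
\sum_c\gamma(c)\beta(c)=\frac{r(y,L_k)}{r(y,L_{k+1})}<\frac1\Lambda .
\]
Since $\beta=1$ on $L_{k+1}$, we get $\gamma(L_{k+1})<1/\Lambda$, and some site $p$ of level $k$ has $\beta(p)<1/\Lambda$. Let $\alpha\ge1/2$ be the probability in Lemma~\ref{lem:levels}(b) for $p$. Splitting according to whether $y$ is met before $L_{k+1}$ gives
\[
\alpha\le\beta(p)+\gamma(L_{k+1})+\gamma(p)\alpha .
\]
Hence $\gamma(p)\ge1-4/\Lambda$, so $y\in H(p)$. Lemma~\ref{lem:levels}(d) gives $d(y,p)\le2u$. Lemmas~\ref{lem:levels}(c) and~\ref{lem:trip}(b) then give
\[
r_p\ge\tfrac14(\Lambda u-2u)\ge\Lambda u/8,\qquad r(y,H(p)^c)\ge r_p-2u\ge2u .
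\]

It remains to connect $p$ to $y$. For $0\le n\le k-i$, let $x_n$ be a site of $H(p)\cap L_{k-n}$ nearest to $y$. Thus $x_0=p$ and $x_{k-i}=y$. For $n<k-i$, subadditivity gives
\[
\frac{\Lambda^n}{u}\le\frac1{r(y,L_{k-n})}\le\frac{4^{n+1}}{d(y,x_n)}+\frac1{2u}.
\]
Therefore $d(y,x_n)\le8(4/\Lambda)^nu$ for all $n$. Since $\Lambda/4=32\Gamma$, for $n\ge1$ we obtain
\[
d(x_{n-1},x_n)\le4\Lambda u(4/\Lambda)^n\le32r_p(32\Gamma)^{-n}\le r_p\Gamma^{-n}.
\]
The rank of $x_n$ relative to $p$ is at most $n$, so \eqref{eq:reach} places each $x_n$ in $G_p(r_p)$.
\end{proof}

\section{Construction and analysis of the monitor}\label{app:monitor}

\subsection{Tours}
Fix $b\in U$. Call $D$ \emph{dyadic} if it is one of $r_b,r_b/2,r_b/4,\dots$. The \emph{phases} of $b$ are the dyadic $D$ with $G_b(D)\ne G_b(D/2)$, taken in increasing order. There are at most $M$ of them.

Phase $D$ consists of the steps of the following deterministic depth-first search. Start at $b$ with only $b$ marked. At a site $x$, look for unmarked $c\in H(b)$ with $d(x,c)\le D\Gamma^{-\nu(c)}$. If there are any, take a \emph{forward step} to one of least rank and mark it. If there are none, take a \emph{backward step} to the site from which $x$ was first entered, or stop if $x=b$. The search marks exactly $G_b(D)$. Each marked $o\ne b$ \emph{owns} two steps: the forward step into it and the backward step out of it.

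\begin{lemma}[Geometry of a step]\label{lem:step}
Consider a step of phase $D$ from $x$ to $x'$, with owner $o$. Then
\[
d(x,x')\le D\Gamma^{-\nu(o)},\qquad r_o\le8D(4/\Gamma)^{\nu(o)} .
\]
If $c\in H(b)$ is unmarked before the step and $\nu(c)<\nu(o)$, then $d(x,c)>D\Gamma^{-\nu(c)}$.
\end{lemma}
\begin{proof}
The first and last claims follow from the search rule. For the second, follow the search tree from $o$ toward $b$ up to the first site $o'\ne o$ of rank at most $\nu(o)$. By Lemma~\ref{lem:levels}(a), $o'\notin H(o)$. The edges used have distinct owners of rank at least $\nu(o)$. Hence $r_o\le d(o,o')\le\sum_{n\ge\nu(o)}4^{n+1}D\Gamma^{-n}$.
\end{proof}

List the steps of all phases in order and append a \emph{final stage}. The \emph{known set} $K$ of a step, or of the final stage, is the union of $\{b\}$ and the sets $C_c$ for the targets $c$ of all earlier forward steps. It grows along the list and equals $C_b$ in the final stage. We record two properties.
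\begin{itemize}
\item[(K1)] If $c\in K\setminus\{b\}$, then $C_c\subset K$.
\item[(K2)] If $c\in H(b)$ and $D\ge\Gamma^{\nu(c)}d(b,c)$ is dyadic, then $c$ is known once all phases up to $D$ are over.
\end{itemize}
A site $c$ of rank $n\ge1$ is \emph{admitted} in a step of phase $D$ with owner $o$ if
\begin{equation}\label{eq:admit}
D\ge32^{-n}d(b,c)\qquad\text{and}\qquad\nu(o)\le2n .
\end{equation}
In the final stage all sites are admitted.

\subsection{Procedures}
We define a procedure $\cP_b$ by induction on the level. It is called at a position holding the letter $b$, and flags that position. It then handles the following positions, itself or through calls, until it returns. The position at which it returns is passed back to the caller unhandled. It returns at the first letter outside $H(b)$ at the latest, abandoning any call in progress. At each position, callers act before the procedures they have called.

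The basic operation is to \emph{wait for} a site $x'$. The wait ends at the first position holding $x'$. Any call made during the wait and still in progress is then abandoned, and the position is left to the next operation. Before that, a letter $c$ not handled by a call in progress is treated as follows.
\begin{enumerate}
\item If $c\in K$, the position is left unflagged.
\item If $c\notin K$ and $c$ is admitted, $\cP_c$ is called.
\item If $c\notin K$ and $c$ is not admitted, $\cP_b$ gives up and returns.
\end{enumerate}

The procedure executes its steps in order. In a step with target $x'$ it first waits for $x'$. If $x'\in K$, as is the case for every backward step, the step is then over. Otherwise it repeats the following cycle until the call in the cycle has been successful: call $\cP_{x'}$, let it return, and wait for $x'$ again. In the final stage it applies rules 1 and 2 until it meets a letter outside $H(b)$. A run is \emph{successful} if it reaches the final stage. A successful run therefore returns only on leaving $H(b)$.

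The monitor is the procedure $\cP_\dagger$. It has territory $H(\dagger)=U$, known set $K=\varnothing$ and only a final stage, which starts at the first position. Ranks relative to $\dagger$ are defined as before, and again at most $4^{n+1}$ sites have rank at most $n$.

On any word, all sites in the known set of a running procedure have already been read, and a successful run of $\cP_b$ has read all of $C_b$. This follows by induction on the level, using (K1) for forward steps with a known target. Only rule~1 leaves a position unflagged, so the monitor is sound.

\begin{lemma}[Few calling steps]\label{lem:few}
A site $c$ of rank $n\ge1$ can be called by $\cP_b$ in at most $2^{12n}$ of its steps, counting the final stage as a step.
\end{lemma}
\begin{proof}
By (K2) and \eqref{eq:admit}, $c$ can be both unknown and admitted only in phases with
\begin{equation}\label{eq:window}
32^{-n}d(b,c)\le D<2\Gamma^nd(b,c).
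\end{equation}
There are at most $25n+1$ such phases. Each has at most $2\cdot4^{2n+1}$ steps whose owner has rank at most $2n$. In addition there are the final stage and at most one step with $c$ as its unknown target. Finally, $8(25n+1)16^n+2\le2^{12n}$.
\end{proof}

\subsection{Probability of success}
From now on the input is the trajectory of the chain, and $\cP_b$ is not interrupted by a caller. Interruption would only truncate its run.

\begin{lemma}[Success]\label{lem:success}
For every $b\in U$, a run of $\cP_b$ is successful with probability at least $1/2$.
\end{lemma}
\begin{proof}
We use induction on the level. At level zero there are no steps. In general, define the \emph{ideal schedule} by executing the waits and cycles of all steps on the infinite trajectory, ignoring rule~3 and exits from $H(b)$. Calls made under rule~2 do not affect when a wait ends. The actual schedule thus agrees with the ideal one until $\cP_b$ returns.

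An ideal step from $x$ to $x'$ starts with the chain at $x$ and ends with it at $x'$. If it has cycles, then $x'$ is its owner $o$. The cycles are independent and identically distributed, each is no longer than a round trip from $o$ to $H(o)^c$, and each succeeds with probability at least $1/2$. Prolong the step until the next visit to $x$. By Wald's identity and Lemma~\ref{lem:step}, this gives a loop based at $x$ of length at most
\[
d(x,x')+2r_o\le17D(4/\Gamma)^{\nu(o)} .
\]
Over the steps of phase $D$ whose owner has rank at least $n$, these lengths sum to at most
\begin{equation}\label{eq:tail}
\sum_{l\ge n}2\cdot4^{l+1}\cdot17D(4/\Gamma)^l\le2^{8-16n}D .
\end{equation}
Taking $n=1$ and summing over phases, we get for every real $D>0$:
\begin{equation}\label{eq:phases}
\text{the ideal phases up to $D$ form a loop based at $b$ of length at most $2^{-7}D$.}
\end{equation}

We now bound the causes of failure by Lemma~\ref{lem:trip}(c). By \eqref{eq:phases}, the ideal schedule leaves $H(b)$ with probability at most $2^{-7}$. Fix $c$ of rank $n\ge1$. It is met in the phases with $D<32^{-n}d(b,c)$ with probability at most $2^{-7-5n}$. Otherwise it can trigger rule~3 only in a phase satisfying \eqref{eq:window}, during a step in which it is unknown and the owner has rank at least $2n+1$. An unknown site is unmarked before the step, so Lemma~\ref{lem:step} gives $d(x,c)>2^{-20n}D$ for the starting site $x$. By \eqref{eq:tail}, the probability of meeting $c$ in such a step is at most $2^{8-16(2n+1)+20n}=2^{-8-12n}$ per phase. The probability of failure is therefore at most
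\[
2^{-7}+\sum_{n\ge1}4^{n+1}\bigl(2^{-7-5n}+(25n+1)2^{-8-12n}\bigr)<\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Number of calls}
We use three times the following fact, which is immediate by induction:
\begin{equation}\label{eq:rec}
a_n\le B^n+\sum_{s=1}^nB^sa_{n-s}\ \text{ for all }n\ge0
\qquad\Longrightarrow\qquad a_n\le(2B)^n .
\end{equation}

\begin{lemma}[Calls by rank]\label{lem:calls}
For every $b\in\bar U$, the expected number of calls that $\cP_b$ makes directly to sites of rank $n$ is at most $2^{55n}$. For $b=\dagger$ this holds for every starting site.
\end{lemma}
\begin{proof}
Let $j$ be the level of $b$. Let $N_y$ be the expected number of direct calls to $y$; it is finite because the exit time from $H(b)$ is integrable. Fix $y$ of rank $n\ge1$ and level $i=j-n$, and let its parent $p$ have level $k$.

Say that a call is \emph{complete} if it is successful and is not abandoned. Left to run, each call would succeed with conditional probability at least $1/2$. So $N_y/2$ is at most the expected number of complete calls plus that of abandoned calls. At most one call is abandoned on leaving $H(b)$, and at most one at the end of each wait. A step has on average at most three waits. By Lemma~\ref{lem:few},
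\begin{equation}\label{eq:complete}
N_y\le2^{14n+1}+2\,\EE\,\#\{\text{complete calls to }y\}.
\end{equation}
Each complete call contains its own departure from $y$ to $H(y)^c$. We count these departures in two cases.

\emph{Case 1: $b\ne\dagger$ and $k\ge j$.} Lemmas~\ref{lem:levels}(d) and~\ref{lem:parent} give $d(b,y)\le2\Lambda^nr_y$. Put $D^*=\Gamma^nd(b,y)$. If $D^*\le r_b$, take a dyadic $D\in[D^*,2D^*)$. By (K2), all calls to $y$ lie within the ideal phases up to $D$. If $D^*>r_b$, they lie within the round trip from $b$ to $H(b)^c$. Either way, by \eqref{eq:phases} or the definition of $r_b$, they lie in a loop of length at most $D^*$. Lemma~\ref{lem:trip}(c) bounds the expectation in \eqref{eq:complete} by $D^*/r_y\le2\cdot2^{47n}$.

\emph{Case 2: $b=\dagger$ or $k<j$.} Group the calls to $y$ into \emph{bursts}. A burst starts with a call to $y$ that is not in an earlier burst, and ends at the next visit to $p$. Since $p\notin H(y)$, all its calls are over by then. By Lemma~\ref{lem:trip}(d), a burst contains at most $d(y,p)/r_y\le2\Lambda^{k-i}$ complete calls in conditional expectation.

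Suppose that a burst is followed by another one. Then $\cP_b$ did not return at the visit to $p$ that ended the first; in particular $p\ne\dagger$. That position was not handled by rule~1 of $\cP_b$. Otherwise (K1) would give $y\in C_p\subset K$, and $y$ would never be called again. So it was handled within a direct call to some $c$ with $p\in H(c)$. Different bursts give different such calls, because a direct call to $y$ starts between them. The expectation in \eqref{eq:complete} is therefore at most
\[
2\Lambda^{k-i}\Bigl(1+\sum_{c:\,p\in H(c)}N_c\Bigr).
\]

Now sum over $y$ of rank $n$, and write $N^{(n)}$ for the total. In Case~2 we have $k-i\le n$. A site $c$ in the last sum has level $i+s\ge k$ by Lemma~\ref{lem:levels}(a), so it has rank $n-s$ with $1\le s<n$. Given $c$ and $k$, there are at most $4^{i+s-k+1}$ choices of $p\in H(c)$, and at most $4^{k-i+1}$ choices of $y\in H(p)$ for each. Thus $c$ occurs for at most $s4^{s+2}$ sites $y$. Both cases together give
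\[
N^{(n)}\le4^{n+1}2^{47n+3}+\sum_{s=1}^{n-1}4\Lambda^s\,s4^{s+2}N^{(n-s)}
\le2^{54n}+\sum_{s=1}^{n-1}2^{54s}N^{(n-s)} .
\]
Apply \eqref{eq:rec} with $N^{(0)}=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monitor}}
\begin{proof}
Soundness was shown above. Let $T_j$ be the largest expected number of flags in a run of a procedure of level $j$. Lemma~\ref{lem:calls} and the strong Markov property give $T_j\le1+\sum_{n=1}^j2^{55n}T_{j-n}$. By \eqref{eq:rec}, the cost is at most $2^{56J}$.

The state of the monitor consists of the last letter, the flag and the stack of running procedures. For each procedure we store its site, its current step and one of three modes: waiting before a successful call, making the call of a cycle, or waiting after a successful call. The known set is determined by the step. A procedure has at most $2M^2+1$ steps, so the innermost one has at most $9M^2$ configurations once its site is given. A procedure that is calling a given site of rank $n$ has at most $3\cdot2^{12n}$, by Lemma~\ref{lem:few}. Let $S_j$ be the largest number of stacks whose outermost procedure is a given one of level $j$. Then
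\[
S_j\le9M^2+\sum_{n=1}^j4^{n+1}\cdot3\cdot2^{12n}S_{j-n}\le9M^2+\sum_{n=1}^j2^{18n}S_{j-n}.
\]
By \eqref{eq:rec}, $S_J\le9M^22^{19J}$. The monitor thus has at most $1+18M^32^{19J}$ states. Since $J\le1+16\log M$ and $56\cdot16\log2<622$, both bounds are at most $(2M)^{622}$.
\end{proof}

\section{Proofs of the softplus estimates}\label{app:softplus}

On the strip $|\operatorname{Im}t|<\pi/2$ we have $\operatorname{Re}(1+e^{\pm t})>1$. Hence $\phi$ is holomorphic there and $|\phi'|\le1$. It follows that
\begin{equation}\label{eq:strip}
\phi_\lambda\text{ is holomorphic and $1$-Lipschitz on }|\operatorname{Im}t|<\pi/(2\lambda).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ladder}}
\begin{proof}
We use the classical self-decomposability of the logistic law. Put $\alpha=\pi/\lambda\le\pi/2$ and
\[
\omega(t)=\frac{\sin\alpha}{2\alpha\,(\cosh t+\cos\alpha)} .
\]
The standard Fourier integrals for $\omega$ and $\phi_\lambda''$ are $\pi\sinh(\alpha\xi)/(\alpha\sinh\pi\xi)$ and $\alpha\xi/\sinh(\alpha\xi)$. Their product $\pi\xi/\sinh\pi\xi$ is the transform of $\phi''$. Thus $\omega$ is a probability density, and integrating twice from $-\infty$ gives $\phi=\omega*\phi_\lambda$.

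On the real line, $\omega(t)$ is comparable to $e^{-|t|}$ uniformly in $\lambda$, and $|\omega'/\omega|\le1$. On the strip in \eqref{eq:strip}, $\operatorname{Re}\cosh t\ge2^{-1/2}\cosh\operatorname{Re}t$. So $\omega$ is holomorphic there, with $|\omega(t)|\le Ce^{-|\operatorname{Re}t|}$. For real $s$, the function
\[
F_s(t)=\omega(t)\bigl(\phi_\lambda(s-t)-\phi_\lambda(s)\bigr)
\]
satisfies $|F_s(t)|\le C|t|e^{-|\operatorname{Re}t|}$ on the strip, uniformly in $s$.

We apply Theorem~5.1 of \citet{trefethen2014}. It concerns a function that is holomorphic on $|\operatorname{Im}t|<\beta$, decays uniformly there, and has $L^1$ norm at most $B$ on each horizontal line. The trapezoidal rule with step $\eta$ then has error at most $2B/(e^{2\pi\beta/\eta}-1)$. For $\beta=\pi/(2\lambda)$ and $\eta=\lambda^{-2}$ the exponent is $\pi^2\lambda$. Put $\omega_l=\lambda^{-2}\omega(t_l)$ and drop the nodes with $|t_l|>\lambda$. Applied to $\omega$ and $F_s$, the rule gives
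\[
Z:=\sum_l\omega_l=1+O(e^{-\lambda}),\qquad
\sum_l\omega_l\bigl(\phi_\lambda(s-t_l)-\phi_\lambda(s)\bigr)=\phi(s)-\phi_\lambda(s)+O(\lambda e^{-\lambda}).
\]
The sum $Z$ is bounded below by an absolute positive constant, and $|\phi-\phi_\lambda|\le\log2$. Dividing by $Z$ proves the first bound for $p_l=\omega_l/Z$. The other two follow from $\omega(t)\le Ce^{-|t|}$ and $|\omega'/\omega|\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $\lambda=\lceil C_1\log(m\Theta/(\delta\eps))\rceil$, with $C_1$ a large absolute constant. Iterate the block of Proposition~\ref{prop:soft} $\lambda$ times from zero and apply the readout of $u_\theta$. This gives an ICNN $\tilde u$ with at most $\lambda N$ units, which is within the stated bound. It has $D\le\lambda N$ layers. In its $\phi_\lambda$ form, all its layers satisfy $\norm{Q_d}_\infty\le1$ and $\norm{E_d}_\infty\le\delta^{-1}$. Below, $\Pi=(m\lambda\Theta/\delta)^{C}$ with $C$ large and independent of $C_1$.

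For $\norm x_2\le\rho+1$ and $h=Ax+b$, we have $\norm{z^*}_\infty\le(\norm h_\infty+1)/\delta\le\Theta^2/\delta$. By \eqref{eq:half} and Proposition~\ref{prop:soft},
\[
|\tilde u(x)-u_\theta(x)|\le\Theta\bigl(2^{-\lambda}\Theta^2\delta^{-1}+2C(N+\delta^{-1})e^{-\lambda/2}\bigr)\le\Pi e^{-\lambda/2}.
\]

Fix a real $x$ and a real unit vector $v$, and move the input to $x+tv$ with $t$ complex and $|t|\le\varrho:=\delta/(\lambda D\Theta)$. By \eqref{eq:strip} and induction on $d$, the preactivations of layer $d$ are holomorphic in $t$ and move by at most $dK_A|t|/\delta\le1/\lambda$. The non-affine part of the output thus moves by at most $\norm w_1$. Cauchy's estimate bounds the third derivative of $\tilde u$ in direction $v$ by $6\norm w_1\varrho^{-3}$. Together with \eqref{eq:curv}, this shows that $\chi(t)=(\tilde u-u_\theta)(x+tv)$ satisfies $|\chi'''|\le\Pi$ for real $t$.

Now let $\norm x_2\le\rho$. Central differences with step $\tau=e^{-\lambda/6}$ give
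\[
|\chi'(0)|\le\frac{\Pi e^{-\lambda/2}}{\tau}+\frac{\Pi\tau^2}{6},\qquad
|\chi''(0)|\le\frac{4\Pi e^{-\lambda/2}}{\tau^2}+\frac{\Pi\tau}{3}.
\]
These two quantities and $|\chi(0)|$ are at most $5\Pi e^{-\lambda/6}$, which is at most $\eps$ when $C_1$ is large enough. Taking the supremum over $v$ gives the bounds on the gradient and, by symmetry, on the Hessian.
\end{proof}

\end{document}
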